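\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\bx}{box}

\begin{document}
\title{Optimal Pruning of Balanced Polling Sets to $2n$ Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
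\maketitle

\begin{abstract}
Every positive spanning set of $\R^n$ can be pruned to at most $2n$ directions,
but its quality may suffer. When quality is measured by the constant $\Lambda$ of
Roberts and Royer, bounding this loss is the quantitative Steinitz problem, whose
conjectured answer is a factor of order $\sqrt n$.

In this paper, we prove the conjecture for sets that are closed under negation,
and for all sets of bounded asymmetry. More precisely, if the negative of each
direction of a $\Lambda$-positive spanning set lies in $s$ times its convex hull,
then at most $2n$ of the directions form a $Cs\sqrt n\,\Lambda$-positive spanning
set, where $C$ is an absolute constant. For bounded $s$, both the count $2n$ and
the order $\sqrt n$ are optimal. We deduce the 1982 diameter conjecture of
B\'ar\'any, Katchalski and Pach for finite families of closed convex sets whose
intersection is a convex body of bounded asymmetry, for instance a centrally
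symmetric one. The main step is a one-sided $\ell_1$ sparsification theorem with
at most $2n$ weighted vectors that sum to zero. We do not remove the factor $s$.
\end{abstract}

\section{Introduction}
\label{sec_intro}

Direct-search methods minimize a function by comparing its values along a finite
set of polling directions~\cite{KLT}. Their guarantees require these directions
to form a \emph{positive spanning set} (PSS), and their cost depends on both the
size and the quality of that set. Roberts and Royer~\cite{RR} recently proposed
to measure quality through coefficients: a set is a $\Lambda$-PSS when every
vector of a given ball is a nonnegative combination of its elements with total
weight at most $\Lambda$. Polling with $p$ such directions yields an
$\epsilon$-critical point in $\bigO(p\Lambda^2\epsilon^{-2})$ evaluations.

This bound raises the question of how many directions of a given $\Lambda$-PSS
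are really needed. By Steinitz's theorem, on which the theory of positive bases
rests, $2n$ of them always suffice to span $\R^n$ positively, and $2n$ cannot be
lowered~\cite{Davis}. How much $\Lambda$ must grow in the process is the
\emph{quantitative Steinitz problem} of B\'ar\'any, Katchalski and
Pach~\cite{BKP}. The conjectured factor is $\bigO(\sqrt n)$
\cite[Conjecture 1.1]{IN}. The polar statement, conjectured in~\cite{BKP}, is
that any finite family of convex sets has $2n$ members whose intersection has
diameter at most $\bigO(\sqrt n)$ times that of the whole intersection.

Ivanov and Nasz\'odi~\cite{IN} obtained the factor $6n^2$, and Ivanov~\cite{Iv}
the factor $2(p+n)+1$. The closest result to ours is due to
Almendra-Hern\'andez, Ambrus and Kendall~\cite{AAK}, and gives the factor $(s+2)n$
for sets $\calD$ with $-\calD\subset s\conv(\calD)$. Better factors are available
if more directions may be kept. Using spectral sparsification~\cite{BSS},
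Brazitikos~\cite{Bra} reached the order $\sqrt n$ by selecting $cn$ symmetric
convex sets, for any fixed $c>1$. In terms of directions, this keeps $2cn$
vectors. More recently, Friedland~\cite{Fri} studied spectral sparsification with
exact linear constraints, and Reis and Rothvoss~\cite{ReRo} proved that every
zonotope is approximated within a constant factor by $\bigO(n)$ of its rescaled
segments. These methods use spare vectors to control the smallest width of the
result. With a budget of $2n$ there may be none to spare, as the set
$\{\pm e_1,\ldots,\pm e_n\}$ shows.

In this paper, we obtain the factor $Cs\sqrt n$ with at most $2n$ directions and
an absolute constant $C$. This is the conjectured bound whenever $s$ is bounded,
with no logarithmic or subpolynomial loss. It covers the most common polling
sets, which contain the negative of each of their directions. The proof starts
from the coefficients in the definition of a $\Lambda$-PSS, whose average defines
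a zonotope containing a ball. We then show that spare vectors can be found
whenever they are needed. If our construction uses $r$ vectors beyond a basis to
cover the zonotope, then it also yields a linear dependency with many more than
$r$ large coefficients, and this dependency allows $r$ vectors to be discarded.

Section~\ref{sec_background} gives the definitions and states the main theorem,
which Section~\ref{sec_zonotopes} reduces to a statement on zonotopes.
Section~\ref{sec_cover} builds the covering and the dependency, and
Section~\ref{sec_construct} turns them into a set of $2n$ directions.
Section~\ref{sec_consequences} contains the applications to direct search and to
Helly's theorem.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $B(x,\alpha)$ for a closed
Euclidean ball. Given a finite family $Q$ of vectors, \emph{weights} on $Q$ are
elements $w\in\R^Q$ with $w\ge0$. Their support is $\supp w$, and their
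restriction to a subfamily $F$ is $w\one_F$. They define the zonotope
$Z(w):=\sum_q w_q[-q,q]$, whose support function is
$h_w(u):=\sum_q w_q|q^Tu|$. Thus $Z(w)\subset Z(w')$ if and only if
$h_w\le h_{w'}$. For a finite sequence $T=(q_1,\ldots,q_N)$, possibly with
repetitions, we set $|T|:=N$ and $Z(T):=\sum_l[-q_l,q_l]$. Positive and negative
parts are denoted by superscripts $\pm$.

\section{Polling sets and their subsets}
\label{sec_background}

In this section, we introduce the class of sets under study, state the main
result, and list the classical facts used in its proof.

\subsection{Balanced $\Lambda$-positive spanning sets}

\begin{definition}[Definition 3.1, \cite{RR}]
A finite set $\calD\subset\R^n$ is a $\Lambda$-PSS for $B(x,\alpha)$ if each
$v\in B(0,\alpha)$ can be written as $v=\sum_{d\in\calD}c_d\,d$ with $c\ge0$ and
$\|c\|_1\le\Lambda$.
\end{definition}

The point $x$ plays no role here. Comparing support functions shows that the
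definition is equivalent to
\begin{equation}\label{eq_support}
  \max_{d\in\calD}\,d^Tu\ \ge\ \frac{\alpha}{\Lambda}\|u\|
  \qquad\text{for all }u\in\R^n.
\end{equation}

\begin{definition}
Let $\calD$ be a finite PSS. For $d\in\calD$, set
\[
  \omega(d):=1+\min\Big\{\|c\|_1:\ c\ge0,\ \sum_{d'\in\calD}c_{d'}d'=-d\Big\}.
\]
Given $s\ge1$, we call $\calD$ \emph{$s$-balanced} if
$-\calD\subset s\conv(\calD)$, that is, if $\omega(d)\le1+s$ for all $d\in\calD$.
\end{definition}

A PSS that is closed under negation is $1$-balanced, whatever the lengths of its
vectors. Moreover, the unconstrained analysis in~\cite{RR} assumes that
$\|d\|\le d_{\max}\alpha$ for all $d\in\calD$, and any such $\Lambda$-PSS is
$(d_{\max}\Lambda)$-balanced.

\subsection{Main result}

\begin{theorem}\label{thm_main}
There is an absolute constant $C$ with the following property. Every
$s$-balanced $\Lambda$-PSS for $B(x,\alpha)\subset\R^n$ has a subset of at most
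$2n$ vectors that is a $(Cs\sqrt n\,\Lambda)$-PSS for $B(x,\alpha)$.
\end{theorem}

The subset need not be closed under negation, even if the original set is. The
next example shows that the factor $\sqrt n$ is necessary for $s=1$, even when
only two vectors have to be removed.

\begin{example}\label{ex_sharp}
Let $n\ge2$, $\alpha=1$, and let $\Pi$ be the orthogonal projector onto the
$n$-dimensional space $E:=\{u\in\R^{n+1}:\sum_iu_i=0\}$. Consider
\[
  \calD:=\{\pm\sqrt{n+1}\,\Pi e_i:\ i=1,\ldots,n+1\}.
\]
For $u\in E$ we have $\max_d d^Tu=\sqrt{n+1}\,\|u\|_\infty\ge\|u\|$, so $\calD$
is a $1$-PSS. By symmetry, we may assume that a given proper subset omits
$\sqrt{n+1}\,\Pi e_1$. The vector $u=(n,-1,\ldots,-1)/\sqrt{n+1}$ has norm
$\sqrt n$, and $d^Tu\le1$ for all other $d\in\calD$. By~\eqref{eq_support}, no
proper subset is a $\Lambda$-PSS with $\Lambda<\sqrt n$.

A variant has only one vector in excess. In $E\times\R$, the $2(n+1)+1$ vectors
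$(0,1)$ and $(d,-1)$, $d\in\calD$, form a $\sqrt5$-PSS, since their polar lies in
$\{(u,w):\|u\|\le2,\ |w|\le1\}$. Removing $(0,1)$ destroys positive spanning, and
removing any other vector forces $\Lambda\ge\sqrt n$. Hence the loss is not
bounded by a constant in this situation, which disproves
\cite[Conjecture 1.6]{Iv}.
\end{example}

\subsection{Classical tools}

We will use the following three results.
\begin{itemize}
\item[(P)] Marginals of log-concave functions are log-concave~\cite{Pre}. In
particular, a nonzero linear functional of a random vector with an even
log-concave density has an even log-concave density.
\item[(G)] If $\gamma$ is a centered Gaussian measure and $K,K'$ are closed convex
sets symmetric about the origin, then
$\gamma(K\cap K')\ge\gamma(K)\gamma(K')$~\cite{Roy}.
\item[(S)] Let $1\le m\le M$. A subset of $\{\pm1\}^M$ with more than
$(eM/m)^m$ elements takes all $2^m$ sign patterns on some set of $m$
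coordinates~\cite{Sau,She}.
\end{itemize}

\section{$\Lambda$-positive spanning sets and zonotopes}
\label{sec_zonotopes}

The coefficients in the definition of a $\Lambda$-PSS are the nonnegative
counterparts of Lagrange polynomials~\cite{RR}. Averaging them replaces the
maximum in~\eqref{eq_support} by a single weighted sum. After rescaling, we assume
in this section that $\alpha=1$.

\begin{lemma}\label{lem_average}
If $\calD$ is a $\Lambda$-PSS, then there are weights $\mu$ on $\calD$ such that
$\|\mu\|_1\le\sqrt n\,\Lambda$ and $h_\mu(u)\ge\sqrt{2/\pi}\,\|u\|$ for all $u$.
\end{lemma}
\begin{proof}
For $v\in\R^n$, let $c(v)$ be the vector of least Euclidean norm with $c(v)\ge0$,
$\sum_dc_d(v)d=v$ and $\|c(v)\|_1\le\Lambda\|v\|$. Let $g$ be a standard Gaussian
vector and $\mu:=\E\,c(g)$. Then $\|\mu\|_1\le\Lambda\E\|g\|\le\sqrt n\,\Lambda$,
and
\[
  h_\mu(u)=\E\sum_dc_d(g)|d^Tu|\ \ge\ \E|g^Tu|=\sqrt{2/\pi}\,\|u\|.\qedhere
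\]
\end{proof}

It remains to replace $\mu$ by weights on $2n$ vectors whose weighted sum is
zero. The following theorem does so for any PSS.

\begin{theorem}\label{thm_zono}
There is an absolute constant $C_1$ such that, for every finite PSS
$\calD\subset\R^n$ and all weights $\mu$ on $\calD$, there are weights $\lambda$
on $\calD$ with
\[
  |\supp\lambda|\le2n,\qquad \sum_d\lambda_d\,d=0,\qquad
  Z(\mu)\subset Z(\lambda),\qquad
  \|\lambda\|_1\le C_1\sum_d\omega(d)\mu_d.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm_main}, given Theorem~\ref{thm_zono}]
Take $\mu$ from Lemma~\ref{lem_average} and $\lambda$ from
Theorem~\ref{thm_zono}, so that $\|\lambda\|_1\le2C_1s\sqrt n\,\Lambda$. Since
$\sum_d\lambda_d\,d^Tu=0$, we have
\[
  \|\lambda\|_1\max_{d\in\supp\lambda}(d^Tu)^+
  \ \ge\ \sum_d\lambda_d(d^Tu)^+=\frac12h_\lambda(u)
  \ \ge\ \frac{\|u\|}{\sqrt{2\pi}}.
\]
The claim follows from~\eqref{eq_support}, with $C=2\sqrt{2\pi}\,C_1$.
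\end{proof}

The next two sections prove Theorem~\ref{thm_zono}. We make no attempt to
optimize constants.

\section{Covering a zonotope with a basis and extra vectors}
\label{sec_cover}

This section involves neither positive spanning nor balance. Its goal is the
following result.

\begin{theorem}\label{thm_cover}
There is an absolute constant $C_0$ with the following property. Let $Q$ be a
finite family spanning $\R^n$, and let $\mu$ be weights on $Q$. Then there are an
integer $r\ge0$, a subfamily $I$ with $|I|\le n+r$, weights $w$ and a vector
$\zeta\in\R^Q$, both supported in $I$, such that
\begin{itemize}
\item[(a)] $Z(\mu)\subset Z(w)$ and $\|w\|_1+\|\zeta\|_1\le C_0\|\mu\|_1$;
\item[(b)] $\sum_q\zeta_q\,q=0$, and $\zeta_q\ge2w_q>0$ for at least $101r$
vectors $q\in I$.
\end{itemize}
\end{theorem}

\subsection{Choosing the number of extra vectors}

As in~\cite{AAK}, we choose a basis in $Q$ whose determinant has the largest
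absolute value. After a linear change of variables, this basis is
$e_1,\ldots,e_n$. Then
\begin{equation}\label{eq_minors}
  \text{every minor of a matrix with columns in $Q$ has absolute value at most }1.
\end{equation}
Indeed, up to sign, such a minor is the determinant of the chosen columns
completed by basis vectors. For $y\in\R^n$ with $y\ge0$, the zonotope with weights
$y$ on the basis is $\bx(y):=\{z:|z_j|\le y_j\text{ for all }j\}$.

Let $\xi_1,\xi_2,\ldots$ be independent standard Gaussian variables conditioned to
lie in $[-1,1]$. For a sequence $T=(q_1,\ldots,q_N)$ in $Q$, set
$X_T:=\sum_l\xi_lq_l\in Z(T)$. We fix the constants
\[
  \beta:=1/200,\qquad \tau:=10^{63},
\]
and define
\begin{equation}\label{eq_phi}
  \ell(T,y):=-\log\PP\big(X_T\in\bx(y)\big),\qquad
  \Phi(T):=\min_{y\ge0}\Big[\ell(T,y)+\frac{\|y\|_1}{\tau}\Big].
\end{equation}
The minimum is attained because $\ell(T,\cdot)$ is lower semicontinuous and
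nonnegative, and $\Phi$ vanishes on the empty sequence.
By~\eqref{eq_minors}, each coordinate of $X_T$ has variance at most $|T|$. Taking
$y_j=\sqrt{2n|T|}$ and using Chebyshev's inequality, we see that
$\Phi(T)=\bigO(\sqrt{|T|})$ for fixed $n$. Hence there is a sequence $T_*$ that
maximizes $\Phi(T)-\beta|T|$. We set
\[
  t:=\lceil\Phi(T_*)/\beta\rceil,\qquad \bar t:=\max(t,1).
\]
Comparison with the empty sequence gives $\Phi(T_*)\ge\beta|T_*|$. Thus either
$T_*$ is empty and $t=0$, or $\Phi(T_*)\ge\beta$. In both cases,
\begin{equation}\label{eq_t}
  |T_*|\le t\qquad\text{and}\qquad \beta t/2\le\Phi(T_*)\le\beta t.
\end{equation}
We will prove Theorem~\ref{thm_cover} with $r=3t$. The maximality of $T_*$
provides the covering, and the lower bound on $\Phi(T_*)$ provides the dependency.

\subsection{The covering}

\begin{lemma}\label{lem_absorb}
For every sequence $T$ in $Q$ with $|T|\le\bar t$, there is $y(T)\ge0$ with
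$\|y(T)\|_1\le\tau\bar t$ and
\[
  \PP\big(X_T\in\bx(y(T))+Z(T_*)\big)\ \ge\ e^{-\beta|T|}.
\]
\end{lemma}
\begin{proof}
Let $T_*T$ be the concatenated sequence, and let $y$ attain $\Phi(T_*T)$. By
maximality, $\Phi(T_*T)\le\Phi(T_*)+\beta|T|\le2\beta\bar t$, so
$\|y\|_1\le\tau\bar t$. Since $\Phi(T_*)\le\ell(T_*,y)+\|y\|_1/\tau$, we also get
$\ell(T_*T,y)\le\ell(T_*,y)+\beta|T|$.

Take $X_{T_*}$ and $X_T$ independent. The function
$v\mapsto\PP(X_{T_*}+v\in\bx(y))$ vanishes outside $\bx(y)+Z(T_*)$. It is even,
and log-concave by (P), so it is largest at $v=0$. Conditioning on $X_T$ gives
\[
  0<e^{-\ell(T_*T,y)}\le
  \PP\big(X_T\in\bx(y)+Z(T_*)\big)\,e^{-\ell(T_*,y)},
\]
and the claim follows.
\end{proof}

The next lemma converts a statement on a random vector into a statement on
zonotopes. It is a version, for probabilities and for the absolute value, of the
contraction principle of Ledoux and Talagrand~\cite[Theorem 4.12]{LT}. The idea of
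sparsifying through inclusions of zonotopes that hold with exponentially small
probability is taken from Reis and Rothvoss~\cite{ReRo}.

\begin{lemma}\label{lem_compare}
Let $Y$ be a compact convex set with support function $h_Y$, and let
$T=(q_1,\ldots,q_N)$. Then
\[
  \PP\Big(\sum_l\xi_l|q_l^Tu|\le h_Y(u)\ \text{for all }u\Big)\ \ge\ \PP(X_T\in Y).
\]
\end{lemma}
\begin{proof}
The event $X_T\in Y$ is the event on the left without the absolute values. We
insert them one at a time. Condition on all variables but $\xi_l$, and write the
current event as ``$\xi_l\,q_l^Tu\le a(u)$ for all $u$''. Let $E_+$ be the set of
$x\in\R$ such that $x|q_l^Tu|\le a(u)$ whenever $q_l^Tu\ge0$, and define $E_-$ in
the same way for $q_l^Tu<0$. Both sets are closed downwards, so one contains the
other. As $\xi_l$ is symmetric,
\[
  \PP(\xi_l\in E_+,\ -\xi_l\in E_-)
  \le\min\{\PP(\xi_l\in E_+),\PP(\xi_l\in E_-)\}
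  =\PP(\xi_l\in E_+\cap E_-).
\]
The two sides are the conditional probabilities before and after the insertion.
\end{proof}

We now show that one sample covers most of any given weight.

\begin{lemma}\label{lem_shot}
Let $\kappa$ be a probability distribution on $Q$, and let $1\le N\le\bar t$ be an
integer. There are a subfamily $F$ with $\kappa(F)<1/8$, a sequence $T'$ with
$|T'|\le N-1$, and $y\ge0$ with $\|y\|_1\le\tau\bar t$, such that
\[
  \beta N\,Z(\kappa\one_{Q\setminus F})\subset\bx(y)+Z(T_*)+Z(T').
\]
\end{lemma}
\begin{proof}
Draw the entries of $T=(q_1,\ldots,q_N)$ independently from $\kappa$, and
independently of the $\xi_l$. Let $\mathcal E$ be the event on the left in
Lemma~\ref{lem_compare}, with $Y=\bx(y(T))+Z(T_*)$. By Lemmas~\ref{lem_absorb}
and~\ref{lem_compare}, $\PP(\mathcal E)\ge e^{-\beta N}$. We write $\PP'$ and
$\E'$ for probability and expectation conditional on $\mathcal E$.

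Let $\mathcal G$ be the $\sigma$-field generated by the signs of all $\xi_l$ and by
the pairs $(q_l,\xi_l)$ with $\xi_l<0$. Let $T'$ consist of the $q_l$ with
$\xi_l<0$, and define
\[
  v_q:=\E'\Big[\sum_{l:\,q_l=q}\xi_l^+\,\Big|\,\mathcal G\Big],\qquad
  y:=\E'[\,y(T)\mid\mathcal G\,],\qquad
  F:=\{q:v_q<\beta N\kappa_q\}.
\]
In the inequality defining $\mathcal E$, move the negative terms to the right, use
$|\xi_l|\le1$, and take conditional expectations for a countable dense set of
vectors $u$. We obtain, $\PP'$-almost surely,
\[
  \beta N\,Z(\kappa\one_{Q\setminus F})\subset Z(v)\subset\bx(y)+Z(T_*)+Z(T'),
  \qquad\|y\|_1\le\tau\bar t.
\]
If $\kappa(F)<1/8$, then $v\ne0$, so some $\xi_l$ is positive and $|T'|\le N-1$.
It therefore suffices to show that $\PP'(\kappa(F)<1/8)>0$.

Suppose not. Redefining $F:=Q$ on a $\PP'$-null set in $\mathcal G$, we may assume
that $\kappa(F)\ge1/8$ always. Let $W:=\sum_{l:\,q_l\in F}\xi_l^+$. Then
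$\E'W=\E'\sum_{q\in F}v_q\le\beta N$, and Jensen's inequality gives
\begin{equation}\label{eq_lower}
  \E e^{-W}\ \ge\ \PP(\mathcal E)\,e^{-\E'W}\ \ge\ e^{-2\beta N}=e^{-N/100}.
\end{equation}
Under $\PP$ and given $\mathcal G$, however, $F$ is fixed and the pairs
$(q_l,\xi_l)$ with $\xi_l>0$ are independent copies of $(q_1,|\xi_1|)$. The
density of $|\xi_1|$ is at least $e^{-1/2}$ on $[0,1]$, so
$\E(1-e^{-|\xi_1|})\ge e^{-3/2}>1/5$. Each positive index thus contributes a
factor at most $39/40$ to $\E[e^{-W}\mid\mathcal G]$. Averaging over the signs
yields $\E e^{-W}\le(79/80)^N\le e^{-N/80}$, which contradicts~\eqref{eq_lower}.
\end{proof}

Lemma~\ref{lem_shot} holds for every sample size down to $N=1$. We can therefore
cover the remaining weight with samples of geometrically decreasing size.

\begin{lemma}\label{lem_cover}
Suppose that $\|\mu\|_1=1$. There is a subfamily $I$ with $|I|\le n+3t$ that
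contains the basis and the entries of $T_*$, and there are weights $w$ supported
in $I$ and positive on the basis, such that
\[
  Z(\mu)\subset Z(w)\qquad\text{and}\qquad\|w\|_1\le M:=1+2(\tau+2)/\beta.
\]
\end{lemma}
\begin{proof}
Set $\mu^0:=\mu$. While $\mu^i\ne0$, apply Lemma~\ref{lem_shot} with
$\kappa=\mu^i/\|\mu^i\|_1$ and $N_i:=\lceil2^{-i}\bar t\,\rceil$ to obtain $F_i$,
$T'_i$ and $y^i$, and set $\mu^{i+1}:=\mu^i\one_{F_i}$. Then
$\|\mu^i\|_1\le8^{-i}$. The support shrinks at each step, so the process stops. We
have
\[
  Z(\mu^i-\mu^{i+1})\subset
  \frac{8^{-i}}{\beta N_i}\big(\bx(y^i)+Z(T_*)+Z(T'_i)\big),
\]
and the zonotope on the right has total weight at most $4^{-i}(\tau+2)/\beta$. Let
$w$ be the sum of these weights over $i$, plus $1/n$ on each basis vector. Besides
the basis, we have used at most $|T_*|+\sum_i(N_i-1)$ vectors. This number is at
most $3t$ when $t\ge1$. It is zero when $t=0$, since then $N_i=1$ for all $i$.
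\end{proof}

\subsection{The dependency}

We first use the maximality of the basis to control a moderate number of
coordinates at a small cost in probability.

\begin{lemma}\label{lem_minors}
Let $A\in\R^{h\times N}$ have all its minors in $[-1,1]$, let $a\ge2$, and let
$\gamma$ be the standard Gaussian measure on $\R^N$. Then
\[
  \gamma\{c:\|Ac\|_\infty\le a\}\ \ge\ \exp\big(-2(h+N)/\sqrt a\big).
\]
\end{lemma}
\begin{proof}
Let $S:=\mathrm{Id}+A^TA/a$, and let $\gamma'$ be the centered Gaussian measure
with covariance $S^{-1}$. Comparing densities gives
$\gamma\ge(\det S)^{-1/2}\gamma'$. By the Cauchy--Binet formula,
\[
  \det S\le\sum_{i\ge0}a^{-i}\binom hi\binom Ni\le(1+a^{-1/2})^{h+N}.
\]
Under $\gamma'$, each $(Ac)_j$ has variance at most $a$, so it lies in $[-a,a]$
with probability at least $1-1/a\ge e^{-2/a}$. By (G), these events hold together
with probability at least $e^{-2h/a}$. Finally,
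$(h+N)/(2\sqrt a)+2h/a\le2(h+N)/\sqrt a$.
\end{proof}

The next lemma shows that $\Phi(T)$ can be large only if some element of $Z(T)$
has many large coordinates. Its conclusion does not depend on the thresholds
$b_j$, so these may be chosen after $w$ has been constructed.

\begin{lemma}\label{lem_saturate}
Let $m\ge1$, let $T$ be a nonempty sequence in $Q$ with $|T|\le m$, and let
$b\in\R^n$ have positive entries with $\|b\|_1\le m$. Suppose that every
$z\in Z(T)$ with $\|z\|_1\le16m$ satisfies $|z_j|\ge b_j$ for fewer than $m$
indices $j$. Then $\Phi(T)\le10^{-6}m$.
\end{lemma}
\begin{proof}
We start from a very large box and shrink it gradually. Let
$\delta:=1/(144m)$ and $\rho_0:=10^{54}$. Suppose that $\rho\ge\rho_0$ and that
$y$ satisfies
\begin{equation}\label{eq_invariant}
  y\ge\rho b,\qquad\|y\|_1\le2\rho m.
\end{equation}
Put $\rho':=(1-\delta)\rho$ and $\eta:=\rho^{-1/6}$. We claim that there is
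$y'\ge\rho'b$ with
\begin{equation}\label{eq_step}
  \frac{\|y'\|_1}{\rho'}\le\frac{\|y\|_1}{\rho}+4\delta m\eta,\qquad
  \ell(T,y')\le\ell(T,y)+144\,\delta m\eta.
\end{equation}

Write $X:=X_T$, let $\PP_y$ denote probability conditional on $X\in\bx(y)$, and
set $p_j:=\PP_y(|X_j|\ge y_j/8)$. When $X\in\bx(y)$, the vector $8X/\rho$ lies in
$Z(T)$ and has $\ell_1$ norm at most $16m$. The hypothesis
and~\eqref{eq_invariant} therefore give $\sum_jp_j\le m$. In particular, at most
$m/\eta$ indices have $p_j>\eta$. Among these, let $H$ contain the indices with
$y_j\ge2\rho^{2/3}$, and $H_0$ the others. Define $y'_j:=y_j$ for $j\in H_0$ and
$y'_j:=(1-\delta)y_j$ otherwise. Then $y'\ge\rho'b$ and
\[
  \|y'\|_1\le(1-\delta)\|y\|_1+2\delta\rho^{2/3}m/\eta,
\]
which gives the first inequality in~\eqref{eq_step}.

For the second, consider first an index with $p_j\le\eta$. Under $\PP_y$, the
variable $X_j/y_j$ is either zero or, by (P), has an even log-concave density
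$\psi$ supported in $[-1,1]$. In the latter case $\psi(0)\ge1/2$, and
$\psi(1/4)\le4p_j$ by monotonicity. Log-concavity gives
$\psi(1/2)\le\psi(1/4)^2/\psi(0)\le32p_j^2$. Hence
\begin{equation}\label{eq_light}
  \sum_{j:\,p_j\le\eta}\PP_y\big(|X_j|>(1-\delta)y_j\big)
  \le\sum_{j:\,p_j\le\eta}64\,\delta p_j^2\le64\,\delta m\eta.
\end{equation}

Next, the function
$\varphi(\theta):=\log\PP_y(|X_j|\le\theta y_j\text{ for all }j\in H)$ is concave
by (P), and $\varphi(1)=0$. Under $\PP_y$, the vector $(\xi_l)_{l\le|T|}$ is a
standard Gaussian vector conditioned on a symmetric convex set. By (G),
\eqref{eq_minors} and Lemma~\ref{lem_minors} with $a=\rho^{2/3}$,
\[
  \varphi(1/2)\ge-2(m/\eta+m)\rho^{-1/3}\ge-4m\eta.
\]
Thus $\varphi(1-\delta)\ge-8\delta m\eta$, so the new bounds on $H$ fail with
probability at most $8\delta m\eta$. Together with~\eqref{eq_light}, this gives
$\PP_y(X\notin\bx(y'))\le72\,\delta m\eta\le1/2$. Since $-\log(1-x)\le2x$ on
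$[0,1/2]$, we obtain~\eqref{eq_step}.

Now let $\rho_i:=(1-\delta)^{-i}\rho_0$, and note that
\[
  \delta\sum_{i\ge1}\rho_i^{-1/6}
  \le\delta\rho_0^{-1/6}\sum_{i\ge1}e^{-\delta i/6}\le6\cdot10^{-9}.
\]
For $i$ large enough, $y=\rho_ib$ satisfies $Z(T)\subset\bx(y)$, so $\ell(T,y)=0$.
Starting from this box, apply~\eqref{eq_step} until the scale $\rho_0$ is reached.
The ratio $\|y\|_1/\rho$ never exceeds $m+24\cdot10^{-9}m$,
so~\eqref{eq_invariant} holds at every step. The final box shows that
\[
  \Phi(T)\le864\cdot10^{-9}m+2\rho_0m/\tau=866\cdot10^{-9}m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_cover}]
The case $\mu=0$ is trivial, so by homogeneity we assume $\|\mu\|_1=1$. Take $I$
and $w$ from Lemma~\ref{lem_cover}, and set $r:=3t$. If $t=0$, take $\zeta=0$.

Otherwise, let $m:=608t$ and $b_j:=mw_{e_j}/M$. By~\eqref{eq_t},
$\Phi(T_*)\ge t/400>10^{-6}m$, so the hypothesis of Lemma~\ref{lem_saturate} fails
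for $T_*=(q_l)$. Hence there is $z=\sum_lc_lq_l$ with $|c_l|\le1$ and
$\|z\|_1\le16m$ such that $|z_j|\ge b_j$ for at least $m$ indices. Replacing $z$
by $-z$ if needed, we have $z_j\ge b_j$ for at least $304t$ indices. Let $\zeta$
be the vector of coefficients in the identity
\[
  \frac{2M}{m}\Big(\sum_jz_je_j-\sum_lc_lq_l\Big)=0.
\]
It is supported in $I$, and $\|\zeta\|_1\le34M$. At most $t$ basis vectors occur
in $T_*$, so $\zeta_{e_j}\ge2w_{e_j}>0$ for at least $303t=101r$ indices. The
theorem holds with $C_0=35M$.
\end{proof}

\section{Constructing the set of $2n$ directions}
\label{sec_construct}

Carath\'eodory's theorem can bring the weighted sum of the vectors in $I$ to zero
with $n$ more vectors, for a total of $2n+r$. We now use $\zeta$ to discard $r$ of
them. Either $r$ of the added vectors can be dropped, or the added vectors help to
cover $r$ elements of $I$, which can be dropped instead. In the second case we use
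(S) to find a large coordinate cube, in the manner of Elton~\cite{Elt}.

\begin{lemma}\label{lem_exchange}
Let $\calD\subset\R^n$ be a finite PSS, let $r\ge0$ be an integer, and let
$I\subset\calD$ satisfy $|I|\le n+r$. Let $w\ge0$ and $\zeta$ be supported in $I$
and satisfy Theorem~\ref{thm_cover}(b). Set
$W:=\sum_d\omega(d)(w_d+|\zeta_d|)$. Then there are weights $\lambda$ on $\calD$
with
\[
  |\supp\lambda|\le2n,\qquad\sum_d\lambda_d\,d=0,\qquad
  Z(w)\subset Z(\lambda),\qquad\|\lambda\|_1\le7W.
\]
\end{lemma}
\begin{proof}
Let $y:=w+\zeta^-$. By the definition of $\omega$, there are weights $\nu$ with
\begin{equation}\label{eq_nu}
  \sum_d(y_d+\nu_d)\,d=0,\qquad\|\nu\|_1\le W.
\end{equation}
Choosing a basic solution of least $\ell_1$ norm, we may assume that $\nu$ is
supported in a basis $J\subset\calD$ of $\R^n$. If $|I\cap J|\ge r$, then
$\lambda:=y+\nu$ has the required properties.

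Otherwise $r\ge1$, and there is a set $H\subset I\setminus J$ of exactly $100r$
vectors on which $\zeta\ge2w>0$. On $H$ we have $y=w$. For $x\in\R^H$, let $wx$
denote the entrywise product, extended by zero to $\calD$. Let $Gx$ be the vector
supported in $J$ that is defined by
\begin{equation}\label{eq_G}
  \sum_{d\in H}w_dx_d\,d+\sum_{d\in J}(Gx)_d\,d=0,
\end{equation}
and consider the symmetric polytope
\[
  \calP:=\{x\in\R^H:\ \|x\|_\infty\le2,\ \ |(Gx)_d|\le\nu_d\text{ for all }d\in J\}.
\]
We say that $d\in J$ is \emph{tight} at $x$ if $|(Gx)_d|=\nu_d$.

\medskip\noindent
\emph{Case 1: at some $x\in\calP$, at least $2r$ elements of $J$ are tight.}
Replacing $x$ by $-x$ if needed, the nonnegative vector $\nu+Gx$ vanishes on at
least $r$ elements of $J$. Set
\[
  \lambda:=(w+\zeta^++wx)+(\nu+Gx).
\]
The first term is supported in $I$, and is at least $w$ because $\zeta\ge2w$ on
$H$. Hence $Z(w)\subset Z(\lambda)$ and $|\supp\lambda|\le(n+r)+(n-r)$. Since
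$w+\zeta^+=y+\zeta$, equations~\eqref{eq_nu} and~\eqref{eq_G} give
$\sum_d\lambda_dd=0$. Finally, $\|\lambda\|_1\le5W$.

\medskip\noindent
\emph{Case 2: at every $x\in\calP$, fewer than $2r$ elements of $J$ are tight.}
Split $H$ into $50r$ pairs $(d_i,d_i')$. For $\sigma\in\{\pm1\}^{50r}$, intersect
$\calP$ with the $50r$-dimensional subspace defined by
$x_{d_i'}=\sigma_ix_{d_i}$ for all $i$, and choose a vertex $x^\sigma$ of this
section. At a vertex, $50r$ constraints that are linearly independent on the
subspace hold with equality. Fewer than $2r$ of them come from $J$, and each pair
supplies at most one. Hence all entries of $x^\sigma$ equal $\pm2$ outside some
collection of $2r$ pairs.

There are at most $\binom{50r}{2r}\le(25e)^{2r}$ such collections, so one of them
serves for at least $2^{50r}(25e)^{-2r}$ vectors $\sigma$. Outside this
collection, the signs of $x^\sigma$ determine those of $\sigma$. The corresponding
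vertices therefore take at least
\[
  2^{48r}(25e)^{-2r}>(25e)^{4r}
\]
different sign patterns on the remaining $96r$ coordinates. By (S), there is a set
$H'\subset H$ with $|H'|=4r$ such that every element of $\{\pm2\}^{H'}$ extends to
a point of $\calP$. Applying~\eqref{eq_G} to these points and dividing by two
gives
\begin{equation}\label{eq_shatter}
  Z(w\one_{H'})\subset Z(w\one_{H\setminus H'})+Z(\nu/2).
\end{equation}

Now let $x$ be a vertex of the section of $\calP$ by the $4r$-dimensional space of
vectors supported in $H'$. More than $2r$ of its entries equal $\pm2$. Replacing
$x$ by $-x$ if needed, at least $r$ of them equal $-2$. Set
\[
  \lambda:=(2y+wx)+(2\nu+Gx).
\]
Both terms are nonnegative, and the first vanishes on at least $r$ elements of
$I$, so $|\supp\lambda|\le2n$. Equations~\eqref{eq_nu} and~\eqref{eq_G} give
$\sum_d\lambda_dd=0$, and $\|\lambda\|_1\le7W$. Lastly,
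$\lambda\ge2w\one_{\calD\setminus H'}+\nu$, so~\eqref{eq_shatter} yields
$Z(w)\subset Z(\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_zono}]
Apply Theorem~\ref{thm_cover} to the family $(d/\omega(d))_{d\in\calD}$ with
weights $\omega(d)\mu_d$, whose zonotope is $Z(\mu)$. Dividing the resulting
coefficients by $\omega(d)$, we obtain $I$, $w$ and $\zeta$ as required in
Lemma~\ref{lem_exchange}, with $Z(\mu)\subset Z(w)$ and
$W\le C_0\sum_d\omega(d)\mu_d$. The theorem follows with $C_1=7C_0$.
\end{proof}

\section{Consequences}
\label{sec_consequences}

Throughout this section, $C$ is the constant of Theorem~\ref{thm_main}.

\subsection{Direct search with a prescribed set of directions}

We first express the main theorem through the cosine measure.

\begin{corollary}
Let $\calD$ be a finite set of unit vectors in $\R^n$ with cosine measure
$\kappa:=\min_{\|u\|=1}\max_{d\in\calD}d^Tu>0$. Then at most $2n$ of its vectors
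have cosine measure at least $\kappa^2/(C\sqrt n)$. If $\calD=-\calD$, the bound
improves to $\kappa/(C\sqrt n)$.
\end{corollary}
\begin{proof}
By~\eqref{eq_support}, $\calD$ is a $(1/\kappa)$-PSS for the unit ball. It is
$(1/\kappa)$-balanced in general, and $1$-balanced if $\calD=-\calD$. Apply
Theorem~\ref{thm_main}.
\end{proof}

Consider now the unconstrained method of \cite[Algorithm 2]{RR}, applied to a
function $f$ that is bounded below and has a Lipschitz continuous gradient.
Suppose that the directions available at iteration $k$ form an $s$-balanced
$\Lambda$-PSS for $B(x_k,\alpha_k)$, with lengths at most $d_{\max}\alpha_k$. By
\cite[Theorem 4.3]{RR}, polling with $\Lambda'$-PSSs of such lengths achieves
$\|\nabla f(x_k)\|\le\epsilon$ within $\bigO(\Lambda'^2\epsilon^{-2})$ iterations
for small $\epsilon$. Polling only the subsets given by Theorem~\ref{thm_main}
therefore takes
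\[
  \bigO(s^2\Lambda^2n^2\epsilon^{-2})
\]
evaluations, however many directions are available. When $\Lambda$ and $d_{\max}$
are bounded, so is $s$. We then recover the order $n^2\epsilon^{-2}$, which is the
best that this type of bound gives even when the directions can be chosen
freely~\cite{DVZ}.

\subsection{Helly's theorem for the diameter}

A convex body $K$ (a compact convex set with nonempty interior) has
\emph{asymmetry at most $s$} if $-(K-z)\subset s(K-z)$ for some $z$ in its
interior. Centrally symmetric bodies correspond to $s=1$.

\begin{corollary}\label{cor_helly}
Let $K_1,\ldots,K_p\subset\R^n$ be closed convex sets whose intersection $K$ is a
convex body of asymmetry at most $s$. Then at most $2n$ of these sets have an
intersection of diameter at most $8Cs\sqrt n\,\diam K$.
\end{corollary}
\begin{proof}
Translate so that $z=0$, and write
$S^\circ:=\{d:d^Tx\le1\text{ for all }x\in S\}$. The sets $K_i^\circ$ are compact,
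$K^\circ=\conv(\bigcup_iK_i^\circ)$, and $-K^\circ\subset sK^\circ$. Choose a
finite set $\calD\subset\bigcup_iK_i^\circ$ with
$\conv(\calD)\supset\frac12K^\circ$. Then $\calD$ is $2s$-balanced. As
$K\subset B(0,\diam K)$, it is also a $(2\diam K)$-PSS for the unit ball.

Theorem~\ref{thm_main} gives a subset $\calD'$ of at most $2n$ vectors whose
polar, by~\eqref{eq_support}, lies in the ball of radius $4Cs\sqrt n\,\diam K$
about the origin. For each $d\in\calD'$, select a set $K_i$ with $d\in K_i^\circ$.
The intersection of the selected sets is contained in that polar.
\end{proof}

For bounded $s$, this is the bound conjectured in~\cite{BKP}. Unlike the symmetric
result of~\cite{Bra}, it places no symmetry requirement on the sets $K_i$, which
may be half-spaces.

\section{Conclusion}

We have shown that a $\Lambda$-PSS of bounded asymmetry can be pruned to $2n$
directions while increasing $\Lambda$ by a factor $\bigO(\sqrt n)$, and that this
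order is optimal. This settles the quantitative Steinitz conjecture and the
diameter conjecture of B\'ar\'any, Katchalski and Pach in the case of bounded
asymmetry.

We have not proved these conjectures for arbitrary sets. Asymmetry enters the
argument only through the bound on $\|\nu\|_1$ in~\eqref{eq_nu}, which reverses
each selected vector separately. To remove the factor $s$, it would suffice to
choose $w$ and $\zeta$ in Theorem~\ref{thm_cover} so that the single vector
$-\sum_d(w_d+\zeta_d^-)\,d$ has a nonnegative representation of total weight
$\bigO(\|\mu\|_1)$ whenever $\sum_d\mu_dd=0$. Our proof is also an existence proof
with a very large constant, and an efficient selection procedure would be needed
before the pruning could be used in a solver.

\end{document}
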